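# Quantifying How Recency Bias Limits In-Context Learning: An Inverse Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) requires a model to pool a long context while still responding to the few tokens of the query. In the framework of Song et al. (2025), these demands fall on two attributes of one token, its topic and its class, and a single attention head meets both by favoring recent samples. We ask which recency weights can do this when samples are finite and one position bias must serve every context length. First, we show that the weights must be square-summable but not summable. We then find the best exponential rate at which such a model can identify the latent concept. It is strictly below the Bayesian rate, it is attained, and every bias that attains it gives weight $j^{-1/2+o(1)}$ to distance $j$. For two close concepts, the best rate is asymptotic to $\mathrm{KL}/\log(1/\mathrm{KL})$, against $\mathrm{KL}/4$ for Bayesian inference. The limits hold for one-layer Transformers with arbitrary weights, rotary encoding, ReLU readouts, and any number of heads sharing the bias.

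## 1 Introduction

A language model can often infer a task from demonstrations placed before a query. Xie et al. (2021) explain this as Bayesian inference of a latent concept. Song et al. (2025) give each token two attributes. Its *topic* depends on the concept, which the whole prompt shares. Its *class* depends on the first token of its own sample. The demonstrations are therefore signal for the topic and noise for the class.

Their Claim 1 shows that one head predicts both attributes if its attention increases suitably towards the query. The samples there are infinitely long, and the weights are chosen for a given number of samples. A deployed model sees finite samples and usually has a fixed position bias. This leads to our question:

> *Which fixed recency bias learns the concept fastest without losing the query, and can it match Bayesian inference?*

Three lines of work come closest.

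The first line designs position biases for long contexts, such as ALiBi (Press et al., 2022) and KERPLE (Chi et al., 2022). Qin et al. (2023) prove that summable weights make attention behave like a sliding window. Anson et al. (2025) propose expected weights of order $1/j$, so that all scales receive comparable attention. Prakash et al. (2026) study the conflict between recency and recall empirically. These works do not derive a statistically optimal decay.

The second line studies what attention can compute. Li et al. (2023) analyze one-layer Transformers on topic models. Hahn (2020) shows that one token has vanishing influence on the output vector of soft attention. A vanishing change in that vector can still change its arg-max, so this does not decide whether the query is lost.

The third line is statistical. Large deviations of sums with *prescribed* weights are classical (Kiesel and Stadtmüller, 2000), and our rate function has the integral form familiar from that theory. Bordignon et al. (2021) obtain testing exponents under geometric forgetting. To our knowledge, the optimization over all weight sequences that keep the query has not been considered.

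**Our Contribution:**

**(1)** We show that summable weights lose the concept and that weights which are not square-summable lose the query. Every tail between these conditions works after rescaling.

**(2)** We determine the optimal error exponent among models that keep the query, and prove that only inverse square-root decay attains it.

**(3)** We quantify the gap to Bayesian inference. It is always positive, and it is an unbounded factor for close concepts.

## 2 The Framework of Data Generation and Prediction

### 2.1 Modeling data generation with topics and classes

We use the generation process in Section 2.1 of Song et al. (2025), with finitely many concepts.

**Concepts and tokens.** A word is a pair $x=(t,k)\in\mathcal X=[T]\times[K]$ of a topic and a class, with $T,K\ge2$. The finite set $\Theta$ contains at least two concepts. Their topic distributions $p_\theta$ are distinct and have positive entries.

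**Sequence generation.** A sample has $N$ tokens, whose topics are i.i.d. from $p_\theta$. The classes are independent of the topics, and the first class is uniform. Each later class independently copies the first with probability $Q\in(1/K,1)$, and is otherwise uniform over the other classes.

**Context construction.** The context samples and the query are independent given $\theta$, and are stacked in one sequence. The first $L_1\ge1$ tokens of the query are visible. We number the visible tokens backwards from the first masked position, as $x_1,\dots,x_m$. Thus $x_1,\dots,x_{L_1}$ belong to the query. We allow every $m\ge L_1$ by truncating the oldest sample.

The distribution of the masked word is determined by $\theta$ and by the class $k^*$ of the first query token. The model must predict both.

### 2.2 Modeling ICL prediction with a recency bias

**Transformer Structure.** Let $e(\cdot)$ be any token embedding. At the masked position, head $h\in[H]$ computes

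$$
o_h=\frac{v_h+\sum_{j\le m}a_j\exp(r_h(j,x_j))\,W_h^Ve(x_j)}{\zeta_h+\sum_{j\le m}a_j\exp(r_h(j,x_j))},
\qquad
r_h(j,x)=\big\langle W_h^Qe(\text{mask}),\,R_h^{\,j}W_h^Ke(x)\big\rangle. \tag{1}
$$

Here $\log a_j$ is the additive position bias. The orthogonal matrix $R_h$ allows rotary encoding (Su et al., 2024). The constants $v_h$ and $\zeta_h\ge0$ account for attention paid to mask tokens. We write $A_m=a_1+\dots+a_m$.

**Assumption 1** (One recency bias). The parameters in (1) do not depend on $m$. The weights satisfy $a_1\ge a_2\ge\dots\ge0$ and $a_1>0$.

**Assumption 2** (Readout). The prediction $(\hat\theta,\hat k)$ is a function of the signs of at most $D$ polynomials of degree at most $D$ in $(o_1,\dots,o_H)$. The function and the polynomials may depend on $m$, but $D$ may not.

Assumption 2 covers ReLU networks of any fixed size, with layer normalization and a final arg-max (Appendix A). From now on, a *model* is a predictor that satisfies both assumptions.

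**Performance.** The concept error and the *exponent* of a model are

$$
\mathrm{err}_m=\max_\theta P_\theta(\hat\theta\ne\theta)
\qquad\text{and}\qquad
\liminf_{m\to\infty}-\tfrac1m\log \mathrm{err}_m .
$$

A model *loses the query* if $P_\theta(\hat k=k^*)\to1/K$ for every $\theta$. Otherwise it *keeps the query*.

### 2.3 Comparing the setting with existing work

Our positive results use only the **counting head**. It has $H=1$, $W^Q=0$, $v=0$ and $\zeta=0$, and its value for $(t,k)$ is the two-hot indicator of $t$ and $k$. Its output consists of a weighted topic histogram $\hat q$ and a weighted class histogram. It predicts the class of largest weight. The value matrix that Song et al. obtain by training gives the same topic and class arg-maxes.

Our negative results also allow content-dependent attention, which Song et al. leave to future work. We do not use the variant in their Section 3, where every sample ends in the target topic with certainty. One sample reveals the concept in that variant.

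## 3 A First Step: Which Recency Weights Serve Both Attributes

Let $\delta_0$ be the probability that $k^*$ is not the unique most frequent class among the visible query tokens. It measures how well counting works with no context. We have $\delta_0=0$ when $L_1=1$, and always $1-\delta_0>1/K$.

**Claim 1.**

1. *If $\sum_j a_j<\infty$, then every model has $\liminf_m \mathrm{err}_m>0$.*
2. *If $\sum_j a_j^2=\infty$, then every model loses the query.*
3. *Suppose $a_1=\dots=a_{L_1}=1$ and $\sum_ja_j=\infty$. The counting head, with $\hat\theta$ chosen to make $p_{\hat\theta}$ closest to $\hat q$, has $\mathrm{err}_m\to0$. For all $m$ and $\theta$,*
$$P_\theta(\hat k\ne k^*)\le\delta_0+KN\sum_{L_1<j\le m}a_j^2. \tag{2}$$

**Remark 1.** The necessary conditions $\sum a_j=\infty$ and $\sum a_j^2<\infty$ are the step-size conditions of Robbins and Monro (1951). By (2), any tail that satisfies them works after multiplication by a small constant. The idea behind part 2 is standard for threshold functions: a summand with a vanishing share of the variance has vanishing influence (O'Donnell, 2014). The proof is in Appendix C.

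## 4 The Optimal Bias: Quantifying the Effect of Context

Claim 1 leaves many admissible biases, and we now compare their rates. Let $\Delta$ be the simplex of topic distributions. For $0\le\alpha<1$, let $\beta_\alpha(u)=(1-\alpha)u^{-\alpha}$, a probability density on $(0,1)$. Define

$$
I_\alpha(q\|p)=\inf\Big\{\int_0^1\mathrm{KL}(\mu_u\|p)\,du\;:\;\int_0^1\beta_\alpha(u)\,\mu_u\,du=q\Big\}, \tag{3}
$$

where the infimum is over measurable paths $\mu:(0,1)\to\Delta$. We call the first integral the *cost* of the path. Put

$$
E_\alpha=\min_{\theta\ne\theta'}\;\inf_{q\in\Delta}\;\max\{I_\alpha(q\|p_\theta),\,I_\alpha(q\|p_{\theta'})\}. \tag{4}
$$

By Jensen's inequality $I_0=\mathrm{KL}$, so $E_0$ is the smallest pairwise Chernoff information. This is the exponent of Bayesian inference under any positive prior, and no estimator does better (Chernoff, 1952; Leang and Johnson, 1997).

**Theorem 1.** *The numbers $E_\alpha$ are positive and strictly decreasing in $\alpha$. Moreover:*

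1. *Every model that keeps the query has exponent at most $E_{1/2}$.*
2. *For every $\delta>0$ there is $\eta>0$ such that the counting head with*
$$a_j=1\quad(j\le L_1),\qquad a_j=\frac{\eta}{\sqrt j\,\log j}\quad(j>L_1) \tag{5}$$
*and a suitable fixed readout has exponent $E_{1/2}$, and has class error at most $\delta_0+\delta$ at every length.*
3. *If a model keeps the query and has exponent $E_{1/2}$, then $a_j=j^{-1/2+o(1)}$.*
4. *Suppose a model keeps the query, and let $0<\alpha<1/2$. Then $\mathrm{err}_m\ge \exp(-(E_\alpha+o(1))m)$ along a set $\mathcal R$ of lengths with*
$$\liminf_{m\to\infty}\frac1{\log m}\sum_{i\in\mathcal R,\ i\le m}\frac1i\;\ge\;\frac{1-2\alpha}{2-2\alpha}.$$

**Remark 2.** The optimal additive bias is $-(\tfrac12+o(1))\log j$, whatever the concepts are. The loss of exponent is the same whether the class accuracy must be close to $1-\delta_0$ or merely above chance. By part 4, the Bayesian exponent can be approached on at most half of all lengths, measured on a logarithmic scale.

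**Remark 3.** The loss comes from using one bias at all lengths. If the weights may depend on $m$, take $a_j=1$ on the query and $a_j=m^{-3/4}$ on the context. Then (2) and Proposition 2 below give class error at most $\delta_0+o(1)$ and exponent $E_0$.

The next result relates the optimal exponent to the KL divergence between concepts.

**Theorem 2.** *Consider two concepts $p,p'$ whose entries are bounded below by a fixed positive constant. As $\gamma=\mathrm{KL}(p\|p')\to0$,*

$$
E_0=(1+o(1))\frac{\gamma}{4},\qquad E_{1/2}=(1+o(1))\frac{\gamma}{\log(1/\gamma)} .
$$

**Remark 4.** Let the target error $\epsilon$ tend to zero first, and then let $\gamma$ tend to zero. To keep the error below $\epsilon$, Bayesian inference needs about $4\gamma^{-1}\log(1/\epsilon)$ tokens. The model in (5) needs about $\gamma^{-1}\log(1/\gamma)\log(1/\epsilon)$ tokens.

## 5 Examples

### 5.1 Common position biases

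The table gives the best performance available for each tail, allowing it to be multiplied by a constant.

| Tail of $a_j$ | Concept | Query |
|---|---|---|
| constant (rotary encoding alone, or no encoding) | exponent $E_0$ | lost |
| $j^{-\alpha}$, $0<\alpha\le\frac12$ | exponent $E_\alpha$ | lost |
| $1/(\sqrt j\log j)$ | exponent $E_{1/2}$ | kept |
| $j^{-\alpha}$, $\frac12<\alpha<1$ | exponent $E_\alpha$ | kept |
| $1/j$ | error tends to $0$, exponent $0$ | kept |
| summable (ALiBi, sliding window) | error bounded below | kept |

The entries follow from Claim 1 and Propositions 1 and 2 in Appendix B. For the tail $1/j$, Proposition 1 applies with every $\alpha<1$, and $E_\alpha\to0$ as $\alpha\to1$. Indeed, a path that uses the other concept on $(0,2^{-1/(1-\alpha)})$ and the true concept afterwards reaches the midpoint of the two.

### 5.2 Concepts with one key topic

Let $\Theta=[T]$. Suppose $p_\theta$ gives probability $\pi$ to topic $\theta$ and $\pi'<\pi$ to each other topic. The plain arg-max readout of Song et al. then attains the optimum with the weights (5), and

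$$
E_{1/2}=\max_{\lambda\ge0}\;-\int_0^1\log\Big(\pi e^{-\lambda/\sqrt u}+\pi'e^{\lambda/\sqrt u}+(T-2)\pi'\Big)du. \tag{6}
$$

Both facts are proved after Lemma 3.

## References

- B. Anson, X. Wang, and L. Aitchison. Scale-invariant attention. arXiv:2505.17083, 2025.
- P. D. Barry. On a theorem of Besicovitch. *Quart. J. Math.*, 14, 1963.
- V. Bordignon, V. Matta, and A. H. Sayed. Adaptive social learning. *IEEE Trans. Inf. Theory*, 67, 2021.
- H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23, 1952.
- T.-C. Chi, T.-H. Fan, P. J. Ramadge, and A. I. Rudnicky. KERPLE: Kernelized relative positional embedding for length extrapolation. arXiv:2205.09921, 2022.
- C. Corduneanu. *Almost Periodic Functions*. Chelsea, 1989.
- A. Edrei. Sums of deficiencies of meromorphic functions. *J. Analyse Math.*, 14, 1965.
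- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.
- R. Kiesel and U. Stadtmüller. A large deviation principle for weighted sums of independent identically distributed random variables. *J. Math. Anal. Appl.*, 251, 2000.
- C. C. Leang and D. H. Johnson. On the asymptotics of M-hypothesis Bayesian detection. *IEEE Trans. Inf. Theory*, 43, 1997.
- Y. Li, Y. Li, and A. Risteski. How do transformers learn topic structure: Towards a mechanistic understanding. *ICML*, 2023.
- A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- J. Prakash, A. Bick, L. McDermott, R. Ranganath, A. Gu, and N. Sohoni. Learning when to forget at long contexts. arXiv:2612.49109, 2026.
- O. Press, N. A. Smith, and M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. *ICLR*, 2022.
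- Z. Qin, Y. Zhong, and H. Deng. Exploring transformer extrapolation. arXiv:2307.10156, 2023.
- H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.*, 22, 1951.
- B. Song, J. Li, R. Wang, S. Lu, and M. Hong. A framework for quantifying how pre-training and context benefit in-context learning. arXiv:2510.22594, 2025.
- J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568, 2024.
- S. M. Xie, A. Raghunathan, P. Liang, and T. Ma. An explanation of in-context learning as implicit Bayesian inference. arXiv:2111.02080, 2021.

## A Justification of the Assumptions and Preliminary Lemmas

**The readout.** ReLU layers, layer normalization and arg-max with a fixed tie rule are semialgebraic in their inputs and weights jointly. By the Tarski–Seidenberg theorem, their composition satisfies Assumption 2, with $D$ depending only on the architecture. A skip connection from the mask token adds a constant.

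Some restriction on the readout is necessary. With $a_j=3^{-j}$, the digits of the counting head's output encode the entire prompt.

**A probability bound.** Let $\kappa=\frac{1-Q}{K-1}\min_{\theta,t}p_\theta(t)$. Under every concept, any assignment of words to $r$ given positions has probability at least $\kappa^r$.

**Reduction to a weighted sum.** Let $\Phi_j(x)$ list $\exp(r_h(j,x))$ and $\exp(r_h(j,x))W_h^Ve(x)$ for all heads. Define

$$
\Psi_j(x)=\Phi_j(x)-\frac1{|\mathcal X|}\sum_{x'}\Phi_j(x'),\qquad
S_m=\sum_{j\le m}a_j\Psi_j(x_j),\qquad
G_j=\frac1{|\mathcal X|}\sum_x\Psi_j(x)\Psi_j(x)^\top .
$$

Let $\mathcal V$ be the span of all the $\Psi_j(x)$. After clearing the positive denominators in (1), the prediction is $F_m(S_m)$, where $F_m$ is a function of the signs of at most $D$ polynomials on $\mathcal V$ of degree at most $DH$. This property survives affine changes of variable that depend on $m$. If $\mathcal V=\{0\}$, the prediction ignores the prompt and all our negative statements are immediate. We therefore assume $\mathcal V\ne\{0\}$.

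Since $R_h$ is orthogonal, $r_h(j,x)$ is a trigonometric polynomial in $j$. The entries of $\Psi_j(x)$ and $G_j$ are thus almost periodic, that is, uniform limits of trigonometric polynomials. Such sequences are bounded and have Cesàro means, and a nonnegative one with mean zero vanishes identically (Corduneanu, 1989). Applying the last fact to $z^\top G_jz$ shows that the Cesàro mean $G$ of the $G_j$ is positive definite on $\mathcal V$.

**Lemma 1.** *Let the maps $F_m$ have the property above. Every infinite sequence of lengths has a subsequence, and a nonzero polynomial $\Pi$ on $\mathcal V$, with the following property. Each $y$ with $\Pi(y)\ne0$ is the center of an open ball on which $F_m$ is constant for each sufficiently large $m$ in the subsequence.*

*Proof.* Replace identically zero polynomials by $1$, and pad each list to length $D$. Scale every coefficient vector to unit norm. Pass to a subsequence along which all $D$ polynomials converge, and let $\Pi$ be the product of their nonzero limits. On a small ball around $y$, each limit is bounded away from zero and the convergence is uniform. ∎

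**Lemma 2.** *Let $w_j\ge0$ be nonincreasing with $\sum w_j=\infty$, and let the vectors $f_j$ have Cesàro mean $\bar f$. Then*

$$\max_{i\le m}\Big|\sum_{j\le i}w_j(f_j-\bar f)\Big|=o\Big(\sum_{j\le m}w_j\Big).$$

*Proof.* For every $\epsilon>0$ there is $C_\epsilon$ with $|\sum_{j\le i}(f_j-\bar f)|\le\epsilon i+C_\epsilon$ for all $i$. Summation by parts bounds the weighted sum by $\epsilon\sum_{j\le i}w_j+C_\epsilon w_1$. ∎

## B Proof of Theorem 1

### B.1 Properties of the exponents

For $\xi\in\mathbb R^T$, put

$$
\Lambda_\theta(\xi)=\log\sum_tp_\theta(t)e^{\xi(t)},\qquad
J_{\alpha,\theta}(\xi)=-\int_0^1\Lambda_\theta(-\beta_\alpha(u)\xi)\,du .
$$

The function $\Lambda_\theta$ is convex and Lipschitz. Gibbs' inequality gives $\mathrm{KL}(\mu\|p_\theta)\ge-\beta\langle\xi,\mu\rangle-\Lambda_\theta(-\beta\xi)$. Integrating along a path shows that $I_\alpha(q\|p_\theta)\ge J_{\alpha,\theta}(\xi)$ whenever $\langle\xi,q\rangle\le0$. Every $q$ lies on one side of the hyperplane $\langle\ell,q\rangle=0$. Hence, for all $\ell\in\mathbb R^T$ and $\lambda,\lambda'\ge0$,

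$$
\inf_q\max\{I_\alpha(q\|p_\theta),I_\alpha(q\|p_{\theta'})\}\ge\min\{J_{\alpha,\theta}(\lambda\ell),\,J_{\alpha,\theta'}(-\lambda'\ell)\}. \tag{7}
$$

**Lemma 3.** *The numbers $E_\alpha$ are positive, finite and strictly decreasing. For each $\alpha$ there are nonconstant vectors $\ell_{\theta\theta'}=-\ell_{\theta'\theta}$ and numbers $\lambda_{\theta\theta'}>0$ such that*

$$J_{\alpha,\theta}(\lambda_{\theta\theta'}\ell_{\theta\theta'})\ge E_\alpha\qquad\text{for all }\theta\ne\theta'. \tag{8}$$

*Proof.* **Positivity.** Choose $\ell$ with $\langle\ell,p_\theta\rangle>0>\langle\ell,p_{\theta'}\rangle$. Both terms on the right of (7) vanish at zero and have positive derivative there. Thus $E_\alpha>0$. Constant paths give $I_\alpha\le\mathrm{KL}$, so each $I_\alpha(\cdot\|p_\theta)$ is bounded and $E_\alpha$ is finite.

**Separation.** The function $I_\alpha(\cdot\|p_\theta)$ is also convex and vanishes at $p_\theta$. Hence

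$$C_\theta=\{q\in\Delta:I_\alpha(q\|p_\theta)<E_\alpha\}$$

is a convex neighborhood of $p_\theta$. These sets are pairwise disjoint by (4). For each pair, separate them within the affine hull of $\Delta$. This gives $\ell\neq0$ with $\langle\ell,\cdot\rangle\ge0$ on $C_\theta$ and $\langle\ell,\cdot\rangle\le0$ on $C_{\theta'}$.

As $p_\theta$ and $p_{\theta'}$ are interior points, $\langle\ell,p_\theta\rangle>0>\langle\ell,p_{\theta'}\rangle$. No $q\in C_\theta$ has $\langle\ell,q\rangle=0$, because a small step from $q$ towards $p_{\theta'}$ would stay in $C_\theta$.

Now take $\mu^\lambda_u(t)\propto p_\theta(t)e^{-\lambda\beta_\alpha(u)\ell(t)}$ and $q^\lambda=\int\beta_\alpha\mu^\lambda$. By dominated convergence, $\langle\ell,q^\lambda\rangle$ is continuous in $\lambda$ and tends to $\min_t\ell(t)<0$. It is positive at $\lambda=0$, so it vanishes at some $\lambda>0$. For this $\lambda$, the path has cost exactly $J_{\alpha,\theta}(\lambda\ell)$. Since $q^\lambda\notin C_\theta$, the cost is at least $E_\alpha$. The same argument applies to $\theta'$ and $-\ell$, which proves (8).

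**Monotonicity.** Let $\alpha<\alpha'$. The difference $\beta_{\alpha'}-\beta_\alpha$ has integral zero and changes sign once, from positive to negative, at some $u_0$. For nonconstant $\xi$, the function $\phi(s)=\Lambda_\theta(-s\xi)$ is strictly convex. Since $\beta_\alpha$ is nonincreasing, at every $u\ne u_0$ we have

$$
\phi(\beta_{\alpha'})-\phi(\beta_\alpha)>\phi'(\beta_\alpha)(\beta_{\alpha'}-\beta_\alpha)\ge\phi'(\beta_\alpha(u_0))(\beta_{\alpha'}-\beta_\alpha).
$$

Integration gives $J_{\alpha,\theta}(\xi)>J_{\alpha',\theta}(\xi)$. Apply this to the vectors in (8) for $\alpha'$. Then (7) yields $E_\alpha>E_{\alpha'}$. ∎

In Section 5.2, a point of $C_\theta$ with $q(\theta)=q(\theta')$ would also lie in $C_{\theta'}$ by symmetry. So there is no such point, and we may take $\langle\ell_{\theta\theta'},q\rangle=q(\theta)-q(\theta')$. Formula (6) then follows from (7) and (8), and the readout in Proposition 2 becomes the arg-max.

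### B.2 A lower bound on the error

**Proposition 1.** *Suppose $A_m\to\infty$, and suppose that along an infinite sequence of lengths*

$$\liminf A_{\lfloor um\rfloor}/A_m\ge u^{1-\alpha}\qquad\text{for every }u\in(0,1). \tag{9}$$

*Then every model with these weights has $\limsup-\frac1m\log\mathrm{err}_m\le E_\alpha$ along that sequence.*

*Proof.* We steer $S_m/A_m$ into the same small ball under two different concepts. Pass to a subsequence that attains the limsup. Apply Lemma 1 to $y\mapsto F_m(A_my)$ to obtain a further subsequence and a polynomial $\Pi$.

Fix $\epsilon\in(0,1)$. By (4), there are concepts $\theta_1\ne\theta_2$, a point $q$, and paths $\mu^1,\mu^2$ with $\int\beta_\alpha\mu^s=q$. Each $\mu^s$ has cost at most $E_\alpha+\epsilon$ relative to $p_{\theta_s}$.

**Step 1 (A common target).** Cut $(0,1)$ into $M$ equal intervals. On the $i$-th interval, let $b_i$ be the integral of $\beta_\alpha$ and let $\bar\mu_i^s$ be the average of $\mu^s$. Put $q^s=\sum_ib_i\bar\mu^s_i$. The interval averages of $\beta_\alpha$ converge to it in $L^1$, so $q^s\to q$ as $M\to\infty$.

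Let $\bar\Psi$ be the Cesàro mean of the linear maps $\mu\mapsto\frac1K\sum_{t,k}\mu(t)\Psi_j(t,k)$. Let $\mathcal Z$ be an open ball about zero in $\mathcal V$, so small that $|\langle z,\Psi_j(x)\rangle|\le1$ for all $z\in\mathcal Z$ and all $j,x$. Since $G$ is invertible on $\mathcal V$, the sets

$$(1-\epsilon)\bar\Psi q^s+\epsilon G\mathcal Z,\qquad s=1,2,$$

are open, and they intersect for large $M$. Fix such an $M$, and choose $y$ in the intersection with $\Pi(y)\ne0$. Write $y=(1-\epsilon)\bar\Psi q^s+\epsilon Gz_s$ with $z_s\in\mathcal Z$. Let $U$ be the ball around $y$ from Lemma 1.

**Step 2 (Transfer to the actual weights).** Let $B_l$ contain the positions $j$ with $(l-1)m/M<j\le lm/M$. Along a further subsequence, the masses $\sum_{j\in B_l}a_j/A_m$ converge to limits $\omega_l$. By (9),

$$\omega_1+\dots+\omega_i\ge b_1+\dots+b_i\qquad(i\le M),$$

with equality at $i=M$. Since $b$ is nonincreasing, $\omega$ majorizes $b$. The Hardy–Littlewood–Pólya theorem (Marshall et al., 2011, Theorem 2.B.2) then gives a doubly stochastic matrix $\Gamma$ with $b=\Gamma\omega$.

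Put $\nu_l^s=\sum_i\Gamma_{il}\bar\mu_i^s\in\Delta$. The identity $b=\Gamma\omega$ and the convexity of KL give

$$
\sum_l\omega_l\nu_l^s=q^s,\qquad
\sum_l\mathrm{KL}(\nu_l^s\|p_{\theta_s})\le\sum_i\mathrm{KL}(\bar\mu_i^s\|p_{\theta_s})\le M(E_\alpha+\epsilon). \tag{10}
$$

**Step 3 (Change of measure).** Define a law $\tilde P_s$ on prompts by generating each sample, including the query, independently as follows.

- With probability $1-\epsilon$, draw its classes from their true law. Independently draw the topic at each position $j\in B_l$ from $\nu_l^s$.
- With probability $\epsilon$, draw its words independently, giving word $x$ at position $j$ probability $(1+\langle z_s,\Psi_j(x)\rangle)/|\mathcal X|$.

In the first case each class is marginally uniform. In the second case $\Psi_j(x_j)$ has mean $G_jz_s$. Lemma 2 and (10) therefore show that the mean of $S_m/A_m$ tends to $y$. The samples are independent and have at most $N$ tokens, so the variance is

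$$O\Big(\sum_{j\le m}a_j^2\big/A_m^2\Big)=O(1/A_m).$$

Hence the event $\mathcal E=\{S_m/A_m\in U\}$ has $\tilde P_s(\mathcal E)\to1$.

Additivity over samples, convexity of KL and (10) give

$$\mathrm{KL}(\tilde P_s\|P_{\theta_s})\le(m+M)(E_\alpha+\epsilon)+\epsilon m\log(1/\kappa).$$

By data processing, the left side is at least $\tilde P_s(\mathcal E)\log(1/P_{\theta_s}(\mathcal E))-\log2$. Thus, for $s=1,2$,

$$P_{\theta_s}(\mathcal E)\ge\exp\big(-m[E_\alpha+\epsilon+\epsilon\log(1/\kappa)+o(1)]\big).$$

For large $m$, the prediction is constant on $\mathcal E$, so it is wrong there for at least one of $\theta_1,\theta_2$. The same lower bound therefore holds for $\mathrm{err}_m$. Let $\epsilon\to0$. ∎

### B.3 An upper bound on the error

**Proposition 2.** *Suppose $g_m(u):=m\,a_{\lceil um\rceil}/A_m\to\beta_\alpha(u)$ for every $u\in(0,1)$. Then the counting head, with a fixed readout, has exponent at least $E_\alpha$. This also holds for weights that depend on $m$.*

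*Proof.* Take the vectors from Lemma 3. Output the concept $\theta$ with $\langle\ell_{\theta\theta'},\hat q\rangle>0$ for all $\theta'\ne\theta$. There is at most one such concept. If there is none, output a fixed concept.

For $\xi=\lambda_{\theta\theta'}\ell_{\theta\theta'}$, independence of the topics gives

$$
P_\theta(\langle\xi,\hat q\rangle\le0)\le\mathbb E_\theta e^{-m\langle\xi,\hat q\rangle}
=\exp\Big(m\int_0^1\Lambda_\theta(-g_m(u)\xi)\,du\Big).
$$

Both $g_m$ and $\beta_\alpha$ are densities, so $g_m\to\beta_\alpha$ in $L^1$ by Scheffé's lemma. Since $\Lambda_\theta$ is Lipschitz, the integral tends to $-J_{\alpha,\theta}(\xi)\le-E_\alpha$. A union bound over $\theta'$ finishes the proof. ∎

### B.4 Completing the proof

Lemma 3 proves the first sentence of the theorem. We also use Claim 1, whose proof relies only on Appendix A. Define the set of *record lengths*

$$\mathcal R_\alpha=\{m:\ A_m/m^{1-\alpha}\le A_i/i^{1-\alpha}\text{ for all }i\le m\}.$$

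If this set is infinite, it satisfies (9). Selecting such records is an elementary form of the Pólya peak method (Edrei, 1965). The count in part 4 is modeled on density estimates for entire functions (Barry, 1963).

If the model keeps the query, Claim 1 gives $\sum a_j^2<\infty$. For every $i$ we have $A_m\le A_i+(m\sum_{j>i}a_j^2)^{1/2}$, and therefore

$$A_m=o(\sqrt m). \tag{11}$$

If $A_m$ is bounded, the error is bounded below by Claim 1. Parts 1 and 4 are then immediate, and the hypothesis of part 3 fails. So in those parts we assume $A_m\to\infty$.

**Part 1.** By (11), the positive sequence $A_m/\sqrt m$ tends to zero. Hence $\mathcal R_{1/2}$ is infinite, and Proposition 1 applies.

**Part 2.** For small $\eta$, the weights (5) are nonincreasing, and (2) bounds the class error by $\delta_0+\delta$. Also $A_m\sim2\eta\sqrt m/\log m$. Both propositions therefore apply with $\alpha=1/2$ along all lengths.

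**Part 3.** For $1/2<\alpha<1$, the set $\mathcal R_\alpha$ must be finite, since otherwise the exponent would be at most $E_\alpha<E_{1/2}$. So $A_m/m^{1-\alpha}$ is bounded below by its value at the last record. Letting $\alpha$ decrease to $1/2$ gives $A_m\ge m^{1/2-o(1)}$.

Monotonicity and (11) give $a_j\le A_j/j=o(j^{-1/2})$. For the reverse bound, fix $\epsilon>0$ and put $m=\lceil j^{1+\epsilon}\rceil$. Then

$$a_j\ge(A_m-A_j)/m\ge j^{-(1+\epsilon)/2-o(1)}.$$

Since $\epsilon$ is arbitrary, $a_j=j^{-1/2+o(1)}$.

**Part 4.** Let $f(m)=\log A_m-(1-\alpha)\log m$. Its running minimum can decrease only at a length $i\in\mathcal R_\alpha$. The decrease there is at most $f(i-1)-f(i)\le(1-\alpha)/(i-1)$. By (11), the total decrease up to length $m$ is at least $(\frac12-\alpha)\log m-O(1)$. Thus

$$\sum_{i\in\mathcal R_\alpha,\ i\le m}\frac1i\ge\frac{1-2\alpha}{2-2\alpha}\log m-O(1).$$

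Apply Proposition 1 along $\mathcal R_\alpha$. ∎

When $A_m\to\infty$, condition (9) is unaffected by changing each length by less than $N$. Parts 1–3 therefore also hold if prompts must consist of whole context samples.

## C Proof of Claim 1

**(1) Summable weights.** Suppose $\mathrm{err}_m\to0$ along some sequence. It suffices to find a subsequence, an index $j_0$, and values of $x_1,\dots,x_{j_0}$ that determine the prediction at each large length in the subsequence. These values have probability at least $\kappa^{j_0}$ under every concept, which forces $\mathrm{err}_m\ge\kappa^{j_0}$ and gives a contradiction.

This is immediate if the weights are eventually zero, so assume that all are positive. Take a subsequence and $\Pi$ from Lemma 1. For an infinite word sequence $\mathbf x$, let $S(\mathbf x)=\sum_ja_j\Psi_j(x_j)$. We show that $\Pi(S(\mathbf x))\ne0$ for some $\mathbf x$. We may assume $r=\deg\Pi\ge1$.

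Since $G$ is positive definite, the differences $a_j(\Psi_j(x)-\Psi_j(x'))$ still span $\mathcal V$ after finitely many positions are removed. So there are $r$ disjoint finite sets of positions, each of whose differences span $\mathcal V$.

The $r$-fold mixed difference of $\Pi$ in directions $d_1,\dots,d_r$ is a nonzero multilinear form, independent of the base point. It is therefore nonzero for some choice of one difference from each set. That value is a signed sum of $2^r$ numbers of the form $\Pi(S(\mathbf x))$, so one of them is nonzero.

Let $U$ be the ball from Lemma 1 around this $S(\mathbf x)$. By summability, there is $j_0$ such that $S_m\in U$ whenever $m\ge j_0$ and the prompt agrees with $\mathbf x$ in positions $1,\dots,j_0$. These are the required values.

**(2) Weights that are not square-summable.** Fix $\theta$, and put

$$\sigma_m^2=\sum_{j\le m}a_j^2\to\infty,\qquad Y_m=\sum_{L_1<j\le m}a_j\Psi_j(x_j),\qquad Z_m=\frac{Y_m-\mathbb E_\theta Y_m}{\sigma_m}.$$

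The vector $Y_m$ is a sum of independent, uniformly bounded contributions, one from each context sample. Its covariance is $O(\sigma_m^2)$.

The law of each sample dominates $\kappa^N$ times the uniform law on its words. Using $\operatorname{Var}X=\min_c\mathbb E(X-c)^2$ and then Lemma 2, we obtain for $z\in\mathcal V$

$$\operatorname{Var}\langle z,Z_m\rangle\ge\frac{\kappa^N}{\sigma_m^2}\sum_{L_1<j\le m}a_j^2\,z^\top G_jz\longrightarrow\kappa^Nz^\top Gz .$$

By the Lindeberg–Feller theorem, every sequence of lengths has a subsequence along which $Z_m$ converges in law to a nondegenerate Gaussian on $\mathcal V$. Along it, apply Lemma 1 to $y\mapsto F_m(\mathbb E_\theta Y_m+\sigma_my)$.

The set $\{\Pi\ne0\}$ has Gaussian measure one. It is covered by the balls of Lemma 1 with their radii halved. For any $\epsilon>0$, finitely many of these half-size balls have a union $O$ of measure greater than $1-\epsilon$. Since $O$ is open, $\liminf P_\theta(Z_m\in O)\ge1-\epsilon$.

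The query contributes $|S_m-Y_m|/\sigma_m=O(1/\sigma_m)\to0$. So for large $m$, the event $Z_m\in O$ implies $F_m(S_m)=F_m(Y_m)$. As $\epsilon$ and the initial sequence were arbitrary,

$$P_\theta\big(F_m(S_m)\ne F_m(Y_m)\big)\to0.$$

Finally, $Y_m$ is independent of the uniform class $k^*$. The class predicted by $F_m(Y_m)$ is therefore correct with probability exactly $1/K$.

**(3) The counting head.** We have $\mathbb E_\theta|\hat q-p_\theta|^2\le\sum_{j\le m}a_j^2/A_m^2\le1/A_m$, so $\mathrm{err}_m\to0$.

With probability $1-\delta_0$, the class $k^*$ leads every other class $k$ by at least $1$ within the query. Given the query, the context adds to this lead a variable with mean zero and variance at most $N\sum_{L_1<j\le m}a_j^2$. Chebyshev's inequality and a union bound over $k$ give (2). This step uses only $a_1=\dots=a_{L_1}=1$.

It remains to check that $1-\delta_0>1/K$ when $L_1\ge2$. The class $k^*$ is the unique winner exactly when it is a possibly tied winner among the other $L_1-1$ query tokens. Since $Q>1/K$, swapping two labels shows that $k^*$ is strictly more likely to be such a winner than any other class. The $K$ winning probabilities sum to at least one. ∎

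## D Proof of Theorem 2

Let $\bar p=(p+p')/2$. Write $p=\bar p(1+\epsilon g)$ and $p'=\bar p(1-\epsilon g)$, where $\epsilon>0$, $\sum\bar pg=0$ and $\sum\bar pg^2=1$. The vector $g$ is uniformly bounded, and $\epsilon\to0$ by Pinsker's inequality. Taylor expansion gives, uniformly as $s,\epsilon\to0$,

$$
\mathrm{KL}(p-s\bar pg\,\|\,p)=(1+o(1))\frac{s^2}2,\qquad
\psi(s):=s\epsilon+\log\sum_tp(t)e^{-sg(t)}=(1+o(1))\frac{s^2}2. \tag{12}
$$

Also $0\le\psi(s)\le Cs$ for all $s\ge0$, with a uniform constant $C$. Taking $s=2\epsilon$ in (12) shows $\gamma\sim2\epsilon^2$.

Put $L=\log(1/\epsilon)$, $\lambda=2\epsilon/L$ and $\beta(u)=1/(2\sqrt u)$. We must prove $E_{1/2}\sim\epsilon^2/L$.

**Upper bound.** Take $\mu_u=p-s(u)\bar pg$ with $s(u)=\lambda\beta(u)\mathbf 1\{u\ge\epsilon^2\}$. Since $s(u)\le1/L$, this is a path in $\Delta$ for small $\epsilon$. We have $\int_{\epsilon^2}^1\beta^2=L/2$, so $\int\beta s=\epsilon$ and $\int\beta\mu=\bar p$. By (12), the cost is

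$$(1+o(1))\lambda^2L/4=(1+o(1))\epsilon^2/L.$$

The symmetric path from $p'$ reaches $\bar p$ at the same asymptotic cost.

**Lower bound.** For the concept $p$, we have $J_{1/2,p}(\lambda g)=\lambda\epsilon-\int_0^1\psi(\lambda\beta(u))\,du$. Split the integral at $u_0=\epsilon^2/L$. The part below $u_0$ is at most $C\lambda\sqrt{u_0}=o(\epsilon^2/L)$. Above $u_0$ we have $\lambda\beta\le L^{-1/2}$, so by (12) that part equals

$$(1+o(1))\frac{\lambda^2}{8}(2L+\log L)=(1+o(1))\frac{\epsilon^2}L.$$

As $\lambda\epsilon=2\epsilon^2/L$, we obtain $J_{1/2,p}(\lambda g)\sim\epsilon^2/L$. The same holds for $p'$ and $-\lambda g$, and (7) gives the lower bound.

For $E_0$, the constant path $\bar p$ gives the upper bound. Inequality (7) with $\ell=g$ and $\lambda=\lambda'=\epsilon$ gives the lower bound. Both are $(1+o(1))\epsilon^2/2\sim\gamma/4$. ∎

## E Limitation and Future Work

The lower bounds concern one attention layer whose heads share a bias. Two heads with different biases avoid the loss, since one can count the query while the other attends uniformly. We do not treat deeper networks, decay that depends on the context tokens, or readouts outside Assumption 2.

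The construction (5) reads the class from output differences of order $1/A_m$, so the precision it needs grows logarithmically with $m$. All rates are asymptotic, and we report no experiments. Whether training over many context lengths leads to inverse square-root decay remains open.
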